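\documentclass[11pt]{article}

\usepackage{geometry,amsmath,amsthm,amssymb,natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Optimal error bounds for infinitely divisible approximations to \\ the length of a Ewens partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K$ be the number of blocks in a Ewens partition of $n$ with parameter $\theta$, and let $\sigma^2$ be its variance.
As $\sigma\to\infty$, the normal approximation to $K$ has an error of order $1/\sigma$, and no continuous law gives a smaller order.
We determine how much is gained when the normal law may be replaced by an arbitrary infinitely divisible law.
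Whenever $\sigma\to\infty$, the smallest possible error is found up to a factor $1+o(1)$, both in the Kolmogorov distance and in total variation.
If $\theta\to\infty$ and $\theta=o(n^{3/2})$, it is asymptotic to an explicit multiple of the remainder term in Tsukuda's lower bound for the normal approximation.
Its behavior changes at $\theta\asymp n^{3/2}$ and again at $\theta\asymp n^{5/3}$.
The asymptotic formula also holds for binomial laws with diverging variance, for which Presman found the order of the error.
In particular, the largest Kolmogorov distance from a binomial law with $n$ trials to the infinitely divisible laws is asymptotic to $0.0678\ldots\times n^{-2/3}$.
\end{abstract}

\section{Introduction}\label{sec1}

For a positive integer $n$ and $\theta>0$, the length $K(=K_{n,\theta})$ of a Ewens partition has the generating function
\[ \E[z^K]=\prod_{i=1}^n\frac{\theta z+i-1}{\theta+i-1}. \]
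It counts the alleles in a sample from the neutral model of \cite{Ew} and, when $\theta=1$, the cycles of a uniform random permutation.
The product shows that $K$ is distributed as a sum of independent Bernoulli variables with success probabilities
\begin{equation}\label{ewp}
p_i=\frac{\theta}{\theta+i-1}\quad(i=1,\ldots,n).
\end{equation}

For fixed $\theta$, Poisson approximations to $K$ were studied by \cite{AT}, and Edgeworth expansions by \cite{KMS}.
Regimes in which $\theta$ grows with $n$ were considered by \cite{Fe} and \cite{Ta}.
Let $\sigma^2={\rm var}(K)$.
\cite{Tb} proved that the error of the normal approximation has order $1/\sigma$ in these regimes, apart from one exceptional limit $c^\star$ of $n/\theta$.
His lower bound is based on the inequality of \cite{HB}.
It consists of a skewness term minus the remainder
\begin{equation}\label{gam3}
\gamma_3=\frac{\frac{\theta}{3}\left(\frac{n}{n+\theta}\right)^3+2}{\left\{\sigma_T^2+\frac{n}{2(n+\theta)}-1\right\}^2},
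\quad\text{where}\quad
\sigma_T^2=\theta\left\{\log\left(1+\frac n\theta\right)-\frac{n}{n+\theta}\right\}.
\end{equation}
No continuous law improves the order $1/\sigma$, even at $c^\star$.
Indeed, the jumps of the distribution function of $K$ force an error of at least $1/(2\sqrt{1+12\sigma^2})$; see \citet[(17) and (18)]{MS}.

An improvement therefore requires an approximating law with atoms.
A natural class is the class $\mathcal I$ of infinitely divisible random variables, which contains the normal, translated Poisson, negative binomial and compound Poisson ones.
Let $d$ be either of the distances
\[ d_\infty(X,Y)=\sup_{x\in\R}|\PP(X\le x)-\PP(Y\le x)|,\quad d_{\rm TV}(X,Y)=\sup_{B}|\PP(X\in B)-\PP(Y\in B)|, \]
and put
\[ \rho(X)=\inf_{Y\in\mathcal I}d(X,Y). \]
This paper finds the asymptotic value of $\rho(K)$, including the constant, whenever $\sigma\to\infty$.
One consequence is that the remainder \eqref{gam3} has a meaning of its own.
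If $\theta$ is nondecreasing in $n$ and $\theta=O(n^{5/3})$, then $\gamma_3$ is the exact order of the best infinitely divisible approximation to $K$.

The study of $\rho$ for sums of independent variables goes back to \cite{Ko}.
\cite{Me0,Me1} found that binomial laws can be approximated within $O(n^{-2/3})$, and that the exponent cannot be improved.
\cite{Ar} proved that $n^{-2/3}$ is the worst-case order in $d_\infty$ for identically distributed summands.
The closest earlier result is due to \cite{Pr}.
For a binomial variable $S$ with parameters $n$ and $p\le1/2$, it gives, in both distances,
\begin{equation}\label{pres}
\rho(S)\asymp\min\left\{np^2,\ p,\ \max\left(\frac1n,\frac1{(np)^2}\right)\right\}.
\end{equation}
For unequal success probabilities, there are many results on particular approximations, such as those of \cite{DP}, \cite{Kr} and \cite{CV}; see the survey by \cite{No}.
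To our knowledge, the asymptotic constant for the infimum over all of $\mathcal I$ has not been determined even for binomial laws, and the order of $\rho(K)$ has not been determined either.

The main work lies in the lower bound, since the L\'evy measure of $Y$ is arbitrary.
We first show that a good approximation is close enough to $K$ for the problem to be linearized.
We then use a test function whose Gaussian smoothing has a degenerate global minimum at the origin.
The fact that the minimum is global controls jumps of all sizes at once.

\subsection{Assumptions and asymptotic regimes}\label{ss11}

We work with a general Bernoulli sum $S=\xi_1+\cdots+\xi_n$, where the $\xi_i$ are independent and $\PP(\xi_i=1)=p_i=1-q_i\in[0,1]$.
Write $\mu=\E[S]$ and $\sigma^2={\rm var}(S)$, assume $\sigma>0$, and put
\[ W=\sum_{i=1}^np_i^2q_i^2,\quad a=\sum_{i=1}^np_i^2q_i,\quad b=\sum_{i=1}^np_iq_i^2,\quad A=\sum_{i=1}^n(3p_i^2-2p_i^3). \]
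The third cumulant of $S$ is $\kappa_3=b-a$, and
\begin{equation}\label{ids}
a+b=\sigma^2,\quad A+\kappa_3=\mu,\quad A-2a=\mu-\sigma^2=\sum_{i=1}^np_i^2,\quad W\le\min\left(a,b,\frac{\sigma^2}4\right).
\end{equation}
Limits are taken along arbitrary sequences of such sums, whose index is suppressed.
The letter $C$ denotes positive constants that do not depend on this index.
Some results need the following assumption on the sequence.
\begin{itemize}
\item[(H)] There is $w_0>0$ such that, for each sum in the sequence, either $W\ge w_0$, or those $p_i$ that differ from $0$ and $1$ all lie in $(0,1/2]$ or all lie in $[1/2,1)$.
\end{itemize}

\begin{rem}\label{remH}
Binomial laws satisfy {\rm (H)}.
So does $K$, for all $n$ and $\theta$, with $w_0=4/81$.
Indeed, if $p_2>1/2>p_n$ in \eqref{ewp}, then $1<\theta<n-1$, and $p_i\in[1/3,1/2]$ for $i=\lceil\theta\rceil+1\le n$.
\end{rem}

For $K$, we keep the names of the regimes used by \cite{Tb}:
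\begin{itemize}
\item Case A: $n/\theta\to\infty$;
\item Case B: $n/\theta\to c\in(0,\infty)$;
\item Case C1: $n/\theta\to0$ and $n^2/\theta\to\infty$.
\end{itemize}

\section{Main results}\label{sec2}

Two constants appear throughout.
Let $\phi$ be the standard normal density.
For a function $g$ on $\R$, put $N(g)=\sup_x|g(x)|$ if $d=d_\infty$, and $N(g)=\frac12\int|g'(x)|dx$ if $d=d_{\rm TV}$.
Define
\[ c_2=\frac12N(x\phi(x)),\quad c_4=\frac1{24}\min_{\beta\in\R}N(g_\beta),\quad\text{where}\quad g_\beta(x)=(x^3-\beta x)\phi(x). \]
Lemma \ref{lemA} gives an equation for the minimizer $\beta_0$.
The numerical values, which are not used in the proofs, are as follows.
\[
\begin{array}{l|ccc}
 & c_2 & c_4 & \beta_0\\ \hline
d_\infty & \phi(1)/2\approx0.12099 & \approx0.01068 & \approx1.640\\
d_{\rm TV} & \phi(1)\approx0.24197 & \approx0.03665 & \approx0.457
\end{array}
\]
Every statement below holds for both distances, with the corresponding constants.

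\subsection{A lower error bound}\label{ss21}

The first theorem does not require (H).

\begin{thm}\label{thm1}
(i) If $\sigma\to\infty$, then
\[ \rho(S)\ge(1-o(1))\,c_4\,\frac{6W+2\,{\rm dist}(A,\Z)}{\sigma^4}. \]
(ii) There is an absolute constant $c_0>0$ such that $\rho(S)\ge c_0W/(1+\sigma^2)^2$ for every Bernoulli sum $S$.
\end{thm}

\subsection{Exact evaluation of the smallest error}\label{ss22}

Let $f=A-\lfloor A\rfloor$, and define
\[ \chi_k(f,a)=k(k+1)f-2k(k-1)a,\quad \chi(f,a)=\sup_{k=1,2,\ldots}\chi_k(f,a), \]
\[ h=\min\{\chi(f,a),\ \chi(1-f,b)\}. \]
The quantity $h$ measures the cost of having to shift the approximating law by an integer.
It is immediate that
\begin{equation}\label{chi}
\chi(f,a)\ge2f,\qquad \chi(f,a)=2f\ \text{ if } f\le a,\qquad \chi(f,a)=\infty\ \text{ if } f>2a.
\end{equation}
Hence $0\le h\le2$ if $\sigma^2\ge2$, and $h=2\,{\rm dist}(A,\Z)$ if $\min(a,b)\ge1/2$.

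\begin{thm}\label{thm2}
Assume {\rm (H)} and $\sigma\to\infty$. Then
\begin{equation}\label{main}
\rho(S)\sim\min\left\{c_4\frac{6W+h}{\sigma^4},\ c_2\frac{W}{\sigma^2}\right\}.
\end{equation}
The infimum is asymptotically attained by an integer shift of an integer linear combination of at most four independent Poisson variables.
In particular, these statements hold for $K$ whenever ${\rm var}(K)\to\infty$.
\end{thm}

\begin{rem}
Matching three moments by a shifted combination of Poisson variables is a classical device; see \cite{Pr} and \cite{Kr}.
To reach the constant $c_4$, the variance has to be made slightly too large.
The second term in \eqref{main} is the known asymptotic error of the Poisson approximation; see, e.g., \cite{DP} for $d_{\rm TV}$.
The theorem shows when no other infinitely divisible law improves on it.
\end{rem}

For the Ewens partition, the formula takes the following forms.

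\begin{cor}\label{cor1}
Let $n\to\infty$.

(i) If $\theta$ is fixed, then
\[ \rho(K)\sim c_4\frac{6W_\infty+\min\{\chi(f_\infty,a_\infty),2(1-f_\infty)\}}{(\theta\log n)^2}, \]
where $W_\infty$, $a_\infty$ and $A_\infty$ are the corresponding sums over all $i\ge1$, and $f_\infty=A_\infty-\lfloor A_\infty\rfloor$.
For $\theta=1$, this reads $\rho(K)\sim c_4\{6-8\zeta(3)+6\zeta(4)\}/(\log n)^2$.

(ii) If $\theta\to\infty$ and $\theta=o(n^{3/2})$, then $\rho(K)\sim6c_4\gamma_3$. In particular,
\[ \rho(K)\sim
\begin{cases}
\dfrac{2c_4}{\theta\{\log(n/\theta)\}^2} & (\text{Case A with }\theta\to\infty),\\[3mm]
\dfrac{2c_4\,c^3}{\theta(1+c)\{(1+c)\log(1+c)-c\}^2} & (\text{Case B}).
\end{cases}\]

(iii) In Case C1, with $x=n^3/\theta^2$ and $\mathbb N=\{1,2,\ldots\}$,
\[ \rho(K)\sim\min\left\{\frac{8c_4}{n}\left(1+\frac{{\rm dist}(x,\mathbb N)}{x}\right),\ \frac{2c_2n}{3\theta}\right\}. \]
\end{cor}

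\begin{rem}
Case C1 thus splits into three ranges:
\[ \rho(K)\sim
\begin{cases}
8c_4/n & (n\ll\theta\ll n^{3/2}),\\
8c_4\theta^2/n^4 & (n^{3/2}\ll\theta\ll n^{5/3}),\\
2c_2n/(3\theta) & (n^{5/3}\ll\theta\ll n^2).
\end{cases}\]
As $\theta$ increases, the error rises to order $n^{-2/3}$ and then falls again.
In the last range, the Poisson approximation to $n-K$ is asymptotically optimal in $\mathcal I$.
\end{rem}

The order of the error can be described without any limit operation.

\begin{cor}\label{cor2}
For all $n\ge2$ and $\theta>0$, with absolute implied constants,
\[ \rho(K)\asymp\min\left\{W,\ \frac W{\sigma^2},\ \frac{1+W}{\sigma^4}\right\}. \]
In particular, if $n\to\infty$, $\theta$ is nondecreasing in $n$ and $\theta=O(n^{5/3})$, then $\rho(K)\asymp\gamma_3$.
\end{cor}

Theorem \ref{thm2} also sharpens \eqref{pres} to an asymptotic equality when the variance diverges. We record two consequences.

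\begin{cor}\label{cor3}
Let $S_{n,p}$ be binomial with parameters $n$ and $p$.
If $np^2(1-p)^2\to\infty$, then $\rho(S_{n,p})\sim6c_4/n$.
Moreover, as $n\to\infty$,
\[ \sup_{0<p<1}\rho(S_{n,p})\sim(2c_4c_2^2)^{1/3}\,n^{-2/3}. \]
The last constant is $0.0678\ldots$ for $d_\infty$ and $0.162\ldots$ for $d_{\rm TV}$.
\end{cor}

\section{Some preliminary results}\label{sec3}

From now on, $t=u/\sigma$ and $z=e^{\ii t}$.
For a random variable $X$, we write $\varphi_X(u)=\E[e^{\ii u(X-\mu)/\sigma}]$, where $\mu$ and $\sigma$ always belong to $S$.

\subsection{A representation of the characteristic function}

\begin{lem}\label{lem1}
(i) For $|t|\le\pi/2$, the continuous logarithm of $\E[e^{\ii tS}]$ is
\[ \ii\mu t-\sigma^2(1-\cos t)-\ii\kappa_3(t-\sin t)+\ell(t), \]
where $\ell(t)=-Wt^4/4+O(W|t|^5)$ and $\ell'(t)=-Wt^3+O(Wt^4)$, with absolute implied constants.

(ii) For all $u$, we have $|\varphi_S(u)|\le e^{-\sigma^2(1-\cos t)}$ and $|\varphi_S'(u)|\le C\sigma e^{-\sigma^2(1-\cos t)}$.
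\end{lem}

\begin{proof}
(i) For $p+q=1$, clearing denominators verifies the identity
\[ \frac{pz}{q+pz}-(3p^2-2p^3)-pq^2z+\frac{p^2q}{z}=-\frac{p^2q^2(z-1)^3}{z(q+pz)}. \]
Summing over $i$ and integrating in $t$ gives
\[ \log\E[e^{\ii tS}]=\ii At+b(z-1)+a(z^{-1}-1)+\ell(t),\quad \ell'(t)=-\ii\frac{(z-1)^3}{z}\sum_{i=1}^n\frac{p_i^2q_i^2}{q_i+p_iz}, \]
with $\ell(0)=0$.
Now use \eqref{ids} and the bound $|q_i+p_iz|\ge1/\sqrt2$, which holds for $|t|\le\pi/2$.

(ii) Apply $|q+pz|^2=1-2pq(1-\cos t)$ to each factor.
For the derivative, use the product rule and $\E|\xi_i-p_i|=2p_iq_i$.
\end{proof}

In particular, if $\sigma\to\infty$, then $\varphi_S(u)\to e^{-u^2/2}$ and $\varphi_S'(u)/\varphi_S(u)\to-u$ locally uniformly.

\subsection{Evaluations for the L\'evy measure}\label{ss32}

Throughout this subsection and the next, we assume that $\eps>0$ and $Y$ satisfy
\begin{equation}\label{ass}
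\sigma\to\infty,\quad \eps\sigma\to0,\quad W/\sigma^4=O(\eps),\quad Y\in\mathcal I,\quad d(S,Y)\le\eps.
\end{equation}
Since $d_\infty\le d_{\rm TV}$, the laws of $S$ and $Y$ then differ by at most $2\eps$ on every interval, including single points.

\begin{lem}\label{lem2}
Eventually, there are an integer $s$ and a finite measure $\nu$ on $\R\setminus\{0\}$ such that
\begin{equation}\label{cp}
\E[e^{\ii tY}]=\exp\left\{\ii st+\int(e^{\ii xt}-1)\nu(dx)\right\}.
\end{equation}
Moreover, $\nu([-\sigma,\sigma]\setminus\Z)=O(\eps\sigma)$.
\end{lem}

\begin{proof}
For fixed $R$, Chebyshev's inequality gives $\PP(Y\in\Z)\ge1-R^{-2}-2\eps(2R\sigma+1)$.
Hence $\PP(Y\in\Z)\to1$.
An infinitely divisible law with an atom has no Gaussian part and has a finite L\'evy measure \citep[Theorem 27.4]{Sa}.
Thus \eqref{cp} holds with some real $s$.
For every integer $m$,
\[ \int(1-\cos2\pi mx)\nu(dx)=-\log|\E[e^{2\pi\ii mY}]|\le-\log\{2\PP(Y\in\Z)-1\}. \]
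Averaging over $m=1,\ldots,M$ and letting $M\to\infty$ shows that the same bound holds for $\tau=\nu(\R\setminus\Z)$, so $\tau\to0$.
Since $\PP(Y\in s+\Z)\ge e^{-\tau}\to1$, we have $s\in\Z$ eventually.

Let $Y'$ be $Y$ with its non-integer jumps removed.
Eventually, $\PP(|Y'-\mu|\le2\sigma)\ge3/4-2\eps-\tau\ge1/2$.
Put $\tau_1=\nu([-\sigma,\sigma]\setminus\Z)$.
Independently of $Y'$, with probability $\tau_1e^{-\tau}$ there is exactly one non-integer jump and it lies in $[-\sigma,\sigma]$.
Therefore
\[ \tfrac12\tau_1e^{-\tau}\le\PP(Y\notin\Z,\ |Y-\mu|\le3\sigma)\le2\eps(6\sigma+2). \qedhere \]
\end{proof}

Put $m_r=\int_{[-\sigma,\sigma]}x^r\nu(dx)$ and
\[ \alpha_1=\frac{s+m_1-\mu}{\sigma},\quad \alpha_2=\frac{m_2-\sigma^2}{\sigma^2},\quad \alpha_3=\frac{m_3-\kappa_3}{\sigma^3},\quad \Gamma=\int_{|x|\ge2}\min\left(1,\frac{x^4}{\sigma^4}\right)\nu(dx). \]
Define
\[ r_x(t)=
\begin{cases}
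e^{\ii xt}-1-\ii xt+x^2(1-\cos t)+\ii x^3(t-\sin t) & (|x|\le\sigma),\\
e^{\ii xt}-1 & (|x|>\sigma).
\end{cases}\]
By Lemma \ref{lem1}, we have $\varphi_Y=\varphi_Se^{\psi}$ for $|u|\le\pi\sigma/2$, where
\begin{equation}\label{psi}
\psi(u)=\ii\alpha_1u-\alpha_2\sigma^2(1-\cos t)-\ii\alpha_3\sigma^3(t-\sin t)+\int r_x(t)\nu(dx)-\ell(t).
\end{equation}
Note that $r_{\pm1}=0$, and that $|r_x(t)|\le C(x^2+x^4)t^4$ for $|x|\le\sigma$.
Lemma \ref{lem2} controls the points $x\ne\pm1$ with $|x|<2$, so
\begin{equation}\label{rx}
\int|r_x(t)|\nu(dx)\le C(\Gamma+\eps)(1+u^4)\quad(u\in\R).
\end{equation}

\begin{lem}\label{lem3}
We have $\Gamma+|\alpha_1|+|\alpha_2|+|\alpha_3|=O(\eps)$.
Moreover, locally uniformly in $u$,
\begin{equation}\label{lin}
\varphi_Y(u)-\varphi_S(u)=e^{-u^2/2}\psi(u)+o(\eps).
\end{equation}
\end{lem}

\begin{proof}
Let $\eta=\eps+\Gamma+|\alpha_1|+|\alpha_2|+|\alpha_3|$.
By \eqref{psi} and \eqref{rx}, $|\psi(u)|\le C\eta(1+u^4)$.
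We first bound $\eta$ by four averages of $\psi$.

Fix a smooth function $v\ge0$, not identically zero, with compact support in $(0,1)$.
Put $v_0(u)=\frac12v(u/2)-4\cos^2(t/2)v(u)$, so that
\[ \int v_0\psi\,du=\int v(u)\{\psi(2u)-4\cos^2(t/2)\psi(u)\}du. \]
We have
\begin{equation}\label{repsi}
{\rm Re}\,\psi(u)=\int(\cos xt-1)\nu(dx)+\sigma^2(1-\cos t)-{\rm Re}\,\ell(t).
\end{equation}
The combination in braces annihilates $1-\cos t$, and therefore
\[ {\rm Re}\int v_0\psi\,du=\int I(x)\nu(dx)+O(\eps),\quad I(x)=8\int v(u)\sin^2\frac{xt}2\left(\sin^2\frac{xt}2-\sin^2\frac t2\right)du. \]
We estimate $I(x)$ in three ranges.
\begin{itemize}
\item For $|x|<2$, we have $|I(x)|\le C\sigma^{-4}$ and $I(\pm1)=0$. By Lemma \ref{lem2}, this range contributes $O(\eps)$.
\item For $2\le|x|\le\sigma$ and $0<u<1$, we have $|xt|\le1$ and $\sin^2(xt/2)\ge\sin^2t\ge2\sin^2(t/2)$. Hence $I(x)\ge C^{-1}x^4/\sigma^4$.
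\item The function $y\mapsto\int v(u)\sin^4(yu/2)du$ is positive and continuous on $[1,\infty)$, and tends to $\frac38\int v$. Hence eventually $I(x)\ge C^{-1}$ for all $|x|>\sigma$.
\end{itemize}
It follows that $\Gamma\le C(\eps+|\int v_0\psi\,du|)$.

Next, fix smooth functions $v_1,v_2,v_3$ with compact support in $(0,1)$ such that $\int v_j(u)u^rdu$ equals $1$ for $r=j$ and $0$ for the other $r\in\{1,2,3\}$.
On $[0,1]$,
\[ \psi(u)=\ii\alpha_1u-\frac{\alpha_2u^2}2-\frac{\ii\alpha_3u^3}6+O\left(\Gamma+\eps+\frac\eta{\sigma^2}\right). \]
Integrating against $v_1,v_2,v_3$ and absorbing the term $\eta/\sigma^2$ gives
\begin{equation}\label{coer}
\eta\le C\left(\eps+\sum_{j=0}^3\left|\int v_j\psi\,du\right|\right).
\end{equation}

Since $d_\infty(S,Y)\to0$, both $\varphi_S$ and $\varphi_Y$ converge to $e^{-u^2/2}$ locally uniformly.
As $\psi$ is continuous and $\psi(0)=0$, we obtain $\psi\to0$ locally uniformly.
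Thus $\eta\to0$ by \eqref{coer}, and locally uniformly
\begin{equation}\label{lin0}
\varphi_Y-\varphi_S=\varphi_S(e^\psi-1)=e^{-u^2/2}\psi+o(\eta).
\end{equation}
Let $V_j(y)=\int v_j(u)e^{u^2/2}e^{\ii uy}du$.
The $v_j$ are supported in $[0,2]$, and they and their first two derivatives are uniformly bounded.
Hence $|V_j'(y)|\le C/(1+y^2)$, and integration by parts yields
\[ \left|\int v_je^{u^2/2}(\varphi_Y-\varphi_S)du\right|=\left|\E V_j\left(\frac{Y-\mu}\sigma\right)-\E V_j\left(\frac{S-\mu}\sigma\right)\right|\le C\eps. \]
By \eqref{lin0}, $\int v_j\psi\,du=O(\eps)+o(\eta)$.
Now \eqref{coer} gives $\eta=O(\eps)$, and \eqref{lin0} becomes \eqref{lin}.
\end{proof}

\subsection{Evaluations for the error}

We continue to assume \eqref{ass}.
The functions $H_2,H_4,G_2,G_4$ are those of Lemma \ref{lemA}.

\begin{lem}\label{lem4}
For $G=G_2$ and for $G=G_4$,
\[ d(S,Y)\ge\int G\left(\frac x\sigma\right)\nu(dx)-\sigma^2G\left(\frac1\sigma\right)+\frac{W}{4\sigma^4}G^{(4)}(0)-o(\eps). \]
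\end{lem}

\begin{proof}
Let $H$ be the step function corresponding to $G$.
Its Fourier transform $\hat H$ is real, even and bounded.
For fixed $R>0$, the function
\[ y\mapsto\frac1{2\pi}\int\hat H(u)\left(1-\frac{|u|}R\right)_+e^{\ii uy}du \]
is the convolution of $H$ with a Fej\'er density, and so is an average of translates of $H$.
Lemma \ref{lemA}-(i) and \eqref{lin} give
\[ d(S,Y)\ge\frac1{2\pi}\int\hat H(u)\left(1-\frac{|u|}R\right)_+e^{-u^2/2}\,{\rm Re}\,\psi(u)\,du-o(\eps). \]
By \eqref{repsi} and Lemma \ref{lem1}, ${\rm Re}\,\psi=\psi_0+o(\eps)$ on $[-R,R]$, where
\begin{align*}
\psi_0(u)&=\int(\cos xt-1)\nu(dx)+\sigma^2(1-\cos t)+\frac{Wt^4}4\\
&=-\alpha_2\sigma^2(1-\cos t)+\int{\rm Re}\,r_x(t)\,\nu(dx)+\frac{Wt^4}4.
\end{align*}
The second expression, \eqref{rx} and Lemma \ref{lem3} show that $|\psi_0(u)|\le C\eps(1+u^4)$ on all of $\R$.
Removing the factor $(1-|u|/R)_+$ therefore costs at most $C\eps/R$, with $C$ independent of $R$.
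Finally,
\[ G(y)=\frac1{2\pi}\int\hat H(u)e^{-u^2/2}(\cos uy-1)du,\quad G^{(4)}(0)=\frac1{2\pi}\int\hat H(u)e^{-u^2/2}u^4du. \]
Insert the first expression for $\psi_0$, pass to the limit along the sequence, and then let $R\to\infty$.
\end{proof}

\begin{lem}\label{lem5}
Put $\delta=s-A$. Then
\begin{equation}\label{L1}
d(S,Y)\ge c_4\frac{6W+2|\delta|}{\sigma^4}-o(\eps),
\end{equation}
and, for each fixed integer $k\ge1$,
\begin{equation}\label{L2}
d(S,Y)\ge c_4\frac{6W+\chi_k(-\delta,a)}{\sigma^4}-o(\eps).
\end{equation}
If $s\le0$, then also
\begin{equation}\label{L3}
d(S,Y)\ge(1-o(1))\,c_2\frac W{\sigma^2}-o(\eps).
\end{equation}
\end{lem}

\begin{proof}
Fix an integer $J\ge2$, and put $\nu_j=\nu(\{j\})$ and $M_r=\sum_{|j|\le J}j^r\nu_j$.
Let $\mathcal E$ denote any quantity with $\limsup|\mathcal E|/(\eps\sigma^4)\le C/J$, where $C$ does not depend on $J$.
For $r=1,2,3$, Lemmas \ref{lem2} and \ref{lem3} give
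\[ |m_r-M_r|\le\frac{\sigma^4\Gamma}J+J^3\nu([-J,J]\setminus\Z)=\mathcal E. \]
Since $\alpha_1,\alpha_2,\alpha_3$ are $O(\eps)$, it follows from \eqref{ids} that
\begin{equation}\label{Ms}
M_2=\sigma^2+\mathcal E,\quad M_3-M_1=\delta+\mathcal E,\quad M_2-M_1=\delta+2a+\mathcal E.
\end{equation}
Because $G_4$ is even and nonnegative,
\[ \int G_4\left(\frac x\sigma\right)\nu(dx)-\sigma^2G_4\left(\frac1\sigma\right)\ge\sum_{2\le|j|\le J}\nu_j\left\{G_4\left(\frac j\sigma\right)-j^2G_4\left(\frac1\sigma\right)\right\}+(M_2-\sigma^2)G_4\left(\frac1\sigma\right). \]
Here $G_4(y)=c_4y^4+O(y^6)$ and $\sum_{2\le|j|\le J}\nu_j=O(\eps\sigma^4)$.
Lemma \ref{lem4} thus yields
\begin{equation}\label{M4}
\sigma^4d(S,Y)\ge c_4(6W+M_4-M_2)+\mathcal E.
\end{equation}
Every integer $j$ satisfies
\[ j^4-j^2\ge2|j^3-j|\quad\text{and}\quad j^4-j^2\ge-2k(j^3-j)-k(k-1)(j^2-j). \]
The second inequality is $j(j-1)(j+k)(j+k+1)\ge0$.
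Summing against $\nu_j$ and using \eqref{Ms} gives
\[ M_4-M_2\ge2|\delta|+\mathcal E\quad\text{and}\quad M_4-M_2\ge\chi_k(-\delta,a)+\mathcal E. \]
As $J$ is arbitrary, \eqref{M4} proves \eqref{L1} and \eqref{L2}.

For \eqref{L3}, recall that $G_2\ge0$, $G_2(0)=0$, and $G_2$ is convex on $[0,1]$.
Hence $G_2(x/\sigma)\ge xG_2(1/\sigma)$ for $x\in[-\sigma,0]\cup[1,\sigma]$, and
\[ \int G_2\left(\frac x\sigma\right)\nu(dx)\ge G_2\left(\frac1\sigma\right)\{m_1-\nu((0,1))\}=G_2\left(\frac1\sigma\right)\{\mu-s+O(\eps\sigma)\}. \]
If $s\le0$, then $\mu-s-\sigma^2\ge\sum p_i^2\ge W$.
Since $G_2(1/\sigma)\sim c_2/\sigma^2$, Lemma \ref{lem4} gives \eqref{L3}.
\end{proof}

\section{Proofs of the results in Section \ref{sec2}}\label{sec4}

\subsection{Proof of the result in Subsection \ref{ss21}}

\begin{proof}[Proof of Theorem \ref{thm1}]
(i) Let $\eps=c_4\{6W+2\,{\rm dist}(A,\Z)\}/\sigma^4$.
Then $\eps\sigma\to0$, because $W\le\sigma^2/4$.
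If the assertion fails, there are $\gamma>0$ and, along a subsequence, $Y\in\mathcal I$ with $d(S,Y)\le(1-\gamma)\eps$.
Then \eqref{ass} holds.
Since $|\delta|\ge{\rm dist}(A,\Z)$, this contradicts \eqref{L1}.

(ii) Part (i) holds along every sequence.
Hence there is $\sigma_1$ such that $\rho(S)\ge5c_4W/\sigma^4$ whenever $\sigma\ge\sigma_1$.
For $\sigma<\sigma_1$, let $S'$ be the sum of $m=\lceil\sigma_1^2/\sigma^2\rceil$ independent copies of $S$.
This is a Bernoulli sum with variance in $[\sigma_1^2,2\sigma_1^2]$ and with $W$ replaced by $mW$.
Both distances are subadditive under convolution, and $\mathcal I$ is closed under independent sums.
Therefore $m\rho(S)\ge\rho(S')\ge5c_4mW/(4\sigma_1^4)$.
\end{proof}

\subsection{Proofs of the results in Subsection \ref{ss22}}

\begin{proof}[Proof of Theorem \ref{thm2}]
Deleting summands with $p_i\in\{0,1\}$ does not change either side of \eqref{main}.
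Nor does replacing $S$ by $n-S$, which interchanges $a$ and $b$ and replaces $A$ by $n-A$.
Passing to subsequences and using (H), we may therefore assume one of the following:
\begin{itemize}
\item[(a)] $W\ge w$ for some constant $w>0$, and $a\le b$;
\item[(b)] $W\to0$, and $p_i\le1/2$ for all $i$.
\end{itemize}
In both cases $b\ge\sigma^2/2\to\infty$, so $h=\min\{\chi(f,a),2(1-f)\}$ by \eqref{chi}.

In case (a), the minimum in \eqref{main} is eventually its first term.
Put $k_0=\lceil1/w\rceil$.
If $f>2ak_0/(k_0+1)$, then $\chi_{k_0}(f,a)>2ak_0\ge2$.
Otherwise there is $k\le k_0$ with
\begin{equation}\label{kk}
\frac{2a(k-1)}k\le f\le\frac{2ak}{k+1}.
\end{equation}
For this $k$ we have $\chi(f,a)=\chi_k(f,a)$, because $\chi_{l+1}-\chi_l=2(l+1)f-4la$.
In either event,
\begin{equation}\label{hfin}
h=\min\left\{\max_{k\le k_0}\chi_k(f,a),\ 2(1-f)\right\}.
\end{equation}
In case (b), $\max_ip_i\le2\sqrt W\to0$, so $a\sim\sum p_i^2\sim W$ and $A\sim3W$.
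Eventually $f=A>2a$, and hence $h=2(1-A)\to2$.

\medskip\noindent\emph{Lower bound.}
Let $\eps$ be the right-hand side of \eqref{main}, and suppose that $Y\in\mathcal I$ and $d(S,Y)\le\eps$.
Then \eqref{ass} holds, and it suffices to show that $d(S,Y)\ge(1-o(1))\eps$.
If $s\ge\lfloor A\rfloor+1$, then $2|\delta|\ge2(1-f)\ge h$, and \eqref{L1} applies.
If $s\le\lfloor A\rfloor$ in case (a), then $-\delta\ge f$, and we use \eqref{hfin} together with \eqref{L2} for $k\le k_0$.
If $s\le\lfloor A\rfloor$ in case (b), then $s\le0$, and \eqref{L3} applies.

\medskip\noindent\emph{Upper bound by the first term.}
We construct an integer $s$ and intensities $\nu_j\ge0$; those not listed are zero.
If $h=2(1-f)$, take
\[ s=\lfloor A\rfloor+1,\quad \nu_2=\frac{1-f}6,\quad \nu_1=b-(1-f),\quad \nu_{-1}=a+\frac{1-f}3. \]
Otherwise we are in case (a), and $h=\chi_k(f,a)$ for some $k\le k_0$ satisfying \eqref{kk}.
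Then take $s=\lfloor A\rfloor$ and
\begin{gather*}
\nu_{-k}=\frac{2ka-(k+1)f}{k(k+1)},\quad \nu_{-k-1}=\frac{kf-2(k-1)a}{(k+1)(k+2)},\\
\nu_1=b-a+f+k\nu_{-k}+(k+1)\nu_{-k-1}.
\end{gather*}
In both constructions, the intensities are eventually nonnegative, the jump sizes are bounded, and substitution gives
\[ s+\sum j\nu_j=\mu,\quad \sum j^2\nu_j=\sigma^2,\quad \sum j^3\nu_j=\kappa_3,\quad \sum(j^4-j^2)\nu_j=h. \]
In particular, $\nu_1+\nu_{-1}\ge\sigma^2-h/3$.
Now increase both $\nu_1$ and $\nu_{-1}$ by
\[ \lambda=\frac{(3-\beta_0)(6W+h)}{24\sigma^2}, \]
which is positive and bounded.
Let $Y=s+\sum_jj\Pi_j$, where the $\Pi_j$ are independent Poisson variables with means $\nu_j$.
The identity \eqref{psi} becomes
\[ \psi(u)=\sum_{|j|\ge2}\nu_jr_j(t)-\ell(t)-2\lambda(1-\cos t). \]
Here $r_j(t)=(j^4-j^2)t^4/24+O(|t|^5)$, and this expansion may be differentiated.
Put $\eps=(6W+h)/\sigma^4$, so that $\eps\ge\sigma^{-5}$ eventually.
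By Lemma \ref{lem1}, the assumptions of Lemma \ref{lemB} hold with $U=\pi\sigma/2$ and
\[ Q(u)=\frac{u^4-(3-\beta_0)u^2}{24},\quad g=\frac{\phi'''+(3-\beta_0)\phi'}{24}=-\frac{g_{\beta_0}}{24}. \]
Thus $d(S,Y)\sim c_4(6W+h)/\sigma^4$.

\medskip\noindent\emph{Upper bound by the second term.}
This is needed only in case (b).
Let $Y$ be Poisson with mean $\mu\sim\sigma^2$.
On the whole range $|t|\le\pi$, we have $\varphi_Y=\varphi_Se^\psi$ with
\[ \psi(u)=\sum_{i=1}^n\left[p_i(z-1)-\log\{1+p_i(z-1)\}\right],\quad \psi'(u)=\frac{\ii z(z-1)}\sigma\sum_{i=1}^n\frac{p_i^2}{1+p_i(z-1)}. \]
Since $\max_ip_i\to0$, Lemma \ref{lemB} applies with $U=\pi\sigma$, $\eps=W/\sigma^2$, $Q(u)=-u^2/2$ and $g=\phi'/2$.
Thus $d(S,Y)\sim c_2W/\sigma^2$.

The assertion about $K$ follows from Remark \ref{remH}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
(i) Here $\sigma^2\sim\theta\log n$, while $W$, $a$ and $A$ converge to positive limits.
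We are in case (a) of the preceding proof.
The right-hand side of \eqref{hfin} vanishes at $f=0$ and tends to $0$ as $f\to1$, so it is continuous in $(A,a)$.
This gives the formula.
For $\theta=1$, we have $W_\infty=\zeta(2)-2\zeta(3)+\zeta(4)$ and $A_\infty=3\zeta(2)-2\zeta(3)=2.53\ldots$.
Since $f_\infty>1/2$, the limit of $h$ is $2(3-A_\infty)$.

(ii) The functions $\theta y/(\theta+y)^2$ and $\theta^2y^2/(\theta+y)^4$ are unimodal in $y\ge0$, with maxima $1/4$ and $1/16$.
Comparing sums with integrals over $[0,n]$ gives, for all $n$ and $\theta$,
\begin{equation}\label{VW}
|\sigma^2-\sigma_T^2|\le\frac12,\quad \left|W-\frac\theta3\left(\frac n{n+\theta}\right)^3\right|\le\frac18.
\end{equation}
Under the assumptions, $W\to\infty$, and hence $\sigma\to\infty$.
Thus $\rho(K)\sim6c_4W/\sigma^4\sim6c_4\gamma_3$.
The two special cases follow from \eqref{gam3}.

(iii) We consider $n-K$, whose success probabilities are $(1+o(1))(i-1)/\theta$ uniformly in $i$.
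For this sum,
\[ \sigma^2\sim\frac{n^2}{2\theta},\quad W\sim a\sim\frac x3,\quad A\sim x. \]
We claim that $6W+h\sim2\{x+{\rm dist}(x,\mathbb N)\}$.
We may assume that $x\to x_0\in[0,\infty]$.
The claim is clear if $x_0=\infty$, and it follows from $h\to2$ if $x_0=0$.
Otherwise, by continuity, we evaluate $h$ at $(A,a)=(x_0,x_0/3)$ using \eqref{chi}.
If $x_0<1$, then $f>2a$, so $h=2(1-x_0)$.
If $x_0\ge1$ and $f\le1/2$, then $a\ge(1+f)/3\ge f$, so $h=2f$.
If $f>1/2$, then $h=2(1-f)$.
This proves the claim.
It remains to insert $\sigma^4\sim nx/4$ in \eqref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
In both cases (a) and (b) above, $6W+h\asymp1+W$.
Theorem \ref{thm2} holds along every sequence of pairs $(n,\theta)$ with $\sigma\to\infty$.
It therefore gives the two-sided bound for all $\sigma$ larger than some absolute constant.
For smaller $\sigma$, the asserted order is $W$, and the lower bound is Theorem \ref{thm1}-(ii).
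For the upper bound, replace $\xi_i$ by a Poisson variable with mean $p_i$ if $p_i\le1/2$, and by one minus a Poisson variable with mean $q_i$ otherwise.
A Bernoulli variable and a Poisson variable with the same mean $p$ are within $p^2$ in total variation.
Hence, for every Bernoulli sum,
\begin{equation}\label{lecam}
\rho(S)\le\sum_{i=1}^n\min(p_i,q_i)^2\le4W.
\end{equation}

For the last assertion, \eqref{VW} gives $\sigma\to\infty$ and $\gamma_3\asymp(1+W)/\sigma^4$.
If $\theta\le n$, then $W$ is bounded away from zero.
If $\theta\ge n$, then $W\sigma^2\asymp n^5/\theta^3$.
Thus $W\sigma^2$ is bounded away from zero, and the minimum has the order of $(1+W)/\sigma^4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor3}]
For binomial laws, $W=\sigma^4/n$.
The first assertion then follows from Theorem \ref{thm2} and $h\le2$.
For the second, consider any sequence $p=p_n$ and pass to subsequences.
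If $\sigma$ is bounded, then $\rho(S_{n,p})=O(1/n)$ by \eqref{lecam}.
If $W$ is bounded away from zero, then $\sigma\to\infty$, and $\rho(S_{n,p})=O(1/n)$ by Theorem \ref{thm2}.
If $\sigma\to\infty$ and $W\to0$, then
\[ \rho(S_{n,p})\sim\min\left\{\frac{2c_4}{\sigma^4},\ \frac{c_2\sigma^2}n\right\}\le(2c_4c_2^2)^{1/3}n^{-2/3}. \]
Equality holds for $\sigma^6=2c_4n/c_2$, and this choice does satisfy $\sigma\to\infty$ and $W\to0$.
\end{proof}

\section{Concluding remarks}

We have determined the asymptotically smallest error of an infinitely divisible approximation to $K$ for every regime with diverging variance.
In Case B, for example, the order $1/\sigma$ of the normal approximation can be improved to $1/\sigma^2$ and no further.
Several questions are not settled here.
For bounded $\sigma$, only the order of $\rho(K)$ has been obtained, and no rate is given for the convergence in \eqref{main}.
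For Bernoulli sums that violate (H), Theorem \ref{thm1} remains valid, but we have not identified the asymptotic value of $\rho(S)$.

\appendix
\section{The test functions}

\begin{lem}\label{lemA}
The minimum defining $c_4$ is attained at some $\beta_0\in(0,5/2)$.
For $m=2,4$, there is an even step function $H_m$ with compact support that has the following properties.

(i) For all random variables $X,Y$, all $\alpha>0$ and all $y\in\R$,
\[ |\E H_m(\alpha X+y)-\E H_m(\alpha Y+y)|\le d(X,Y). \]

(ii) The function $G_m(y)=\int\{H_m(x+y)-H_m(x)\}\phi(x)dx$ is smooth, even and nonnegative, and $G_m(y)=c_my^m+O(y^{m+2})$ as $y\to0$.

(iii) $G_2$ is convex on $[0,1]$.
\end{lem}

\begin{proof}
For $r>0$,
\begin{equation}\label{sinh}
\frac d{dy}\int1_{[-r,r]}(x+y)\phi(x)dx=-2\phi(r)e^{-y^2/2}\sinh(ry).
\end{equation}
Take $H_2=-\frac121_{[-1,1]}$ for $d_\infty$, and $H_2=-1_{[-1,1]}$ for $d_{\rm TV}$.
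Then (i) is clear, and $G_2'(y)=2c_2e^{-y^2/2}\sinh y$.
This gives (ii), and (iii) follows from $\cosh y>y\sinh y$ on $[0,1]$.

For $\beta>0$, write
\[ g_\beta'(x)=-\{x^4-(3+\beta)x^2+\beta\}\phi(x)=-(x^2-x_1^2)(x^2-x_2^2)\phi(x), \]
where $0<x_1<\sqrt\beta<x_2$.
Choose $\beta_0$ so that
\[ g_\beta(x_2)+g_\beta(x_1)=0\quad(\text{for }d_\infty),\qquad x_2\phi(x_2)-x_1\phi(x_1)=0\quad(\text{for }d_{\rm TV}). \]
Both left-hand sides are positive in the limit $\beta\downarrow0$, where $(x_1^2,x_2^2)\to(0,3)$.
Both are negative at $\beta=5/2$, where $(x_1^2,x_2^2)=(1/2,5)$.
Hence a root $\beta_0\in(0,5/2)$ exists, and we fix the corresponding $x_1$ and $x_2$.

Choose $\omega_1,\omega_2>0$ with
\[ \omega_1x_1\phi(x_1)=\omega_2x_2\phi(x_2)=:\omega, \]
normalized by $\omega_1+\omega_2=1/2$ for $d_\infty$, and by $\omega_1=\omega_2=1$ for $d_{\rm TV}$.
Put
\[ H_4=\omega_11_{[-x_1,x_1]}-\omega_21_{[-x_2,x_2]}. \]
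For $d_\infty$, (i) holds because each interval contributes at most $2d_\infty(X,Y)$ times its weight.
For $d_{\rm TV}$, it holds because $-H_4$ is an indicator function.
By \eqref{sinh},
\[ G_4'(y)=2\omega e^{-y^2/2}\left\{\frac{\sinh(x_2y)}{x_2}-\frac{\sinh(x_1y)}{x_1}\right\}, \]
which is positive for $y>0$.
Thus $G_4\ge0$ and $G_4(y)=2\omega(x_2^2-x_1^2)y^4/24+O(y^6)$.

To identify the coefficient, note that, for every real $\beta$,
\[ 2\omega(x_2^2-x_1^2)=2\omega_2g_\beta(x_2)-2\omega_1g_\beta(x_1)=-\int H_4(x)g_\beta'(x)dx\le N(g_\beta). \]
Equality holds at $\beta=\beta_0$.
For $d_\infty$, this is because $g_{\beta_0}(x_2)=-g_{\beta_0}(x_1)=\sup|g_{\beta_0}|$.
For $d_{\rm TV}$, it is because $-H_4$ is almost everywhere the indicator of $\{g_{\beta_0}'>0\}$.
Hence $\beta_0$ is a minimizer, and $2\omega(x_2^2-x_1^2)=24c_4$.
\end{proof}

\section{From characteristic functions to distances}

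\begin{lem}\label{lemB}
Let $\sigma\to\infty$ and $0<\eps\to0$.
Let $Y=s+\sum_jj\Pi_j$ be a finite sum, where $s\in\Z$ and the $\Pi_j$ $(j\in\Z\setminus\{0\})$ are independent Poisson variables with means $\nu_j$.
Assume that $\E[Y]=\mu$, ${\rm var}(Y)=O(\sigma^2)$ and $\nu_1+\nu_{-1}\ge\sigma^2/2$.
Assume either that $U=\pi\sigma$, or that $U=\pi\sigma/2$ and $\eps\ge\sigma^{-5}$.
Suppose that $\varphi_Y=\varphi_Se^\psi$ on $[-U,U]$, where
\[ |\psi(u)|+|\psi'(u)|\le C\eps(1+u^4), \]
and that $\psi/\eps\to Q$ and $\psi'/\eps\to Q'$ pointwise for a polynomial $Q$.
If $g$ is a polynomial multiple of $\phi$ with $\int e^{\ii ux}g'(x)dx=Q(u)e^{-u^2/2}$, then
\[ d(S,Y)=(N(g)+o(1))\eps. \]
\end{lem}

\begin{proof}
On $[-\pi\sigma,\pi\sigma]$, both $|\varphi_S|$ and $|\varphi_Y|$ are at most $e^{-u^2/C}$.
The logarithmic derivative $L=\varphi_Y'/\varphi_Y=\ii\sigma^{-1}\sum_jj\nu_j(e^{\ii jt}-1)$ satisfies $|L(u)|\le C|u|$.
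Moreover, $L=\varphi_S'/\varphi_S+\psi'\to-u$ pointwise.
Put $\Delta=\varphi_Y-\varphi_S$. On $[-U,U]$,
\[ |\Delta|\le|\psi|\max(|\varphi_S|,|\varphi_Y|),\quad \Delta'=L\Delta+\psi'\varphi_S. \]
For $U<|u|\le\pi\sigma$, Lemma \ref{lem1}-(ii) gives $|\Delta|+|\Delta'|\le C\sigma e^{-\sigma^2/C}$.
By dominated convergence, $\Delta/\eps-Q(u)e^{-u^2/2}$ and its derivative therefore tend to zero in the $L^2$ norm on $[-\pi\sigma,\pi\sigma]$.

For $j\in\Z$, let $y_j=(j-\mu)/\sigma$ and
\[ e_j=\frac{\PP(Y=j)-\PP(S=j)}\eps-\frac{g'(y_j)}\sigma,\quad \hat e(u)=\sum_je_je^{\ii uy_j}. \]
By Poisson summation, $\sum_j\sigma^{-1}g'(y_j)e^{\ii uy_j}$ differs from $Q(u)e^{-u^2/2}$ by $O(e^{-\sigma^2/C})$ on $[-\pi\sigma,\pi\sigma]$, and the same holds for the derivatives.
The Cauchy--Schwarz inequality and Parseval's identity now give
\[ \Big(\sum_j|e_j|\Big)^2\le C\sigma\sum_j(1+y_j^2)e_j^2=\frac C{2\pi}\int_{-\pi\sigma}^{\pi\sigma}(|\hat e|^2+|\hat e'|^2)du\to0. \]
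Finally, $\sum_{j\le l}g'(y_j)/\sigma=g(y_l)+O(1/\sigma)$ uniformly in $l$, and $\sum_j|g'(y_j)|/\sigma\to\int|g'|$.
These two relations give the assertion for $d_\infty$ and $d_{\rm TV}$, respectively.
\end{proof}

\end{document}
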